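\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tp}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fro}[1]{\Vert #1\Vert_{\rm F}}
\newcommand{\trn}[1]{\Vert #1\Vert_{\rm tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hd}{{\rm h}}
\newcommand{\tl}{{\rm t}}
\newcommand{\Wh}{\widehat W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Rks}{R_{\rm ks}}
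\newcommand{\Rcvx}{R_{\rm cvx}}
\newcommand{\Rrrr}{R_{\rm rrr}}
\newcommand{\Rtr}{R_{\rm tr}}
\newcommand{\Ren}{R_{\rm en}}
\newcommand{\Rfr}{R_{\rm fr}}
\newcommand{\Rbox}{R_{\rm box}}

\title{The Spectral $k$-Support Norm Is a Statistically Optimal\\ Convex Relaxation for Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the spectral $k$-support norm, which is geometrically the tightest convex relaxation of a joint constraint on rank and Frobenius norm, is also the best relaxation statistically. The setting is multitask regression with $T$ tasks, a shared design $X$ and Gaussian noise. We prove that, for every design and every signal, the prediction risk of the tuned norm is at most a universal constant times the larger of two risks: that of reduced rank ridge regression, the nonconvex method which it relaxes, and that of the best convex orthogonally invariant regularizer, chosen with knowledge of the signal. No condition on the spectrum of $X$ is needed. The matrix elastic net does not have this property. Although it approximates the norm within a factor $\sqrt2$, its tuned risk can be larger by a factor of order $T$. We also show that the trace norm is within a factor $O(1+\rank(X)/T)$ of every convex orthogonally invariant regularizer. Both factors are sharp.
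\end{abstract}

\section{Introduction}

We study the statistical performance of the spectral $k$-support norm of \citet{MPS}. For $W\in\R^{d\times T}$ and real $k\ge1$ it is given by
\begin{equation}\label{eq:ks}
\Vert W\Vert_{(k)}^2=\inf\big\{\tr(\Sigma^{-1}W\tp W):\ 0\prec\Sigma\preceq I,\ \tr\Sigma\le k\big\}.
\end{equation}
When $k$ is an integer, its unit ball is the smallest convex set containing every $W$ with $\rank W\le k$ and $\fro W\le1$. This tightness is the usual argument for the norm, but it does not imply that the resulting estimator is good. A looser regularizer could predict better on a given problem. Moreover, the elastic net approximates the norm within a factor $\sqrt2$ \citep{AFS}, which suggests that little is at stake. Our question is the following. \emph{On a problem where some convex spectral regularizer reproduces the performance of the nonconvex constraint, must the $k$-support norm do so too? Must the elastic net?}

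We answer it for $T\ge2$ regression tasks which share their inputs. We observe
\[
Y=M+Z\in\R^{n\times T},\qquad M=XW^*,
\]
where $X\in\R^{n\times d}$ and $W^*\in\R^{d\times T}$ are arbitrary and $Z$ has independent standard Gaussian entries. A regularizer $f$ defines the fit $F_f(Y)=X\Wh$, where $\Wh$ solves
\begin{equation}\label{eq:prob}
\min_{W\in\R^{d\times T}}\ \fro{Y-XW}^2+f(W).
\end{equation}
Its loss is $\cL(f)=\fro{F_f(Y)-M}^2$ and its risk is $R(f)=\E\,\cL(f)$. By a \emph{convex spectral regularizer} we mean a proper, closed, convex function which is invariant under left and right multiplication by orthogonal matrices. The \emph{tuned risk} of a family of regularizers is the infimum of $R(f)$ over the family, for the given $X$ and $W^*$. We consider the following families.
\begin{center}
\begin{tabular}{lll}
\hline
$\Rks$ & spectral $k$-support norm & $\mu\Vert W\Vert_{(k)}^2$, \ $k\ge1$, $\mu>0$\\
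$\Rtr$ & trace norm & $2\lambda\trn W$, \ $\lambda>0$\\
$\Rfr$ & Frobenius norm & $\mu\fro W^2$, \ $\mu\ge0$\\
$\Ren$ & matrix elastic net & $2\lambda\trn W+\mu\fro W^2$, \ $\lambda>0$, $\mu\ge0$\\
$\Rbox$ & spectral box-norm & $\Vert W\Vert_{\rm box}^2$, all parameters\\
$\Rcvx$ & all convex spectral regularizers & \\
$\Rrrr$ & reduced rank ridge regression & $\mu\fro W^2$ with $\rank W\le r$, \ $r,\mu\ge0$\\
\hline
\end{tabular}
\end{center}
The box-norm is obtained by replacing the constraints in \eqref{eq:ks} by $aI\preceq\Sigma\preceq bI$ and $\tr\Sigma\le Ta+k(b-a)$. It is the cluster norm of \citet{JBV}. The benchmark $\Rcvx$ is a demanding one, since it allows an entire convex function to be tailored to the unknown signal.

\subsection{Related Work}

The vector $k$-support norm is due to \citet{AFS}. \citet{MPS} extended it to matrices and compared it experimentally with the other norms listed above, letting $k$ take real values as we do. They remarked that it outperforms the matrix elastic net with the same number of parameters. Its properties as a convex envelope were developed by \citet{GG}. Upper bounds on its error are known for random measurements \citep{CB} and for matrix completion \citep{GBG}. In the vector case, \citet{ROV} found statistical dimensions of the same order for the $k$-support and $\ell_1$ norms. We know of no earlier result showing that the tuned $k$-support norm beats the tuned elastic net by more than a constant factor.

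In our model, \citet{BSW} and \citet{Gir} proved that rank penalization has risk at most of order $\sum_i\min\{\sigma_i^2(M),\rank X+T\}$ for every design. Their guarantees for the trace norm depend on the conditioning of $X$. For a related obstruction in sparse regression see \citet{ZWJ}. Reduced rank ridge regression was proposed by \citet{MZ}.

The best convex regularizer has been sought in other settings. \citet{TGV} prove optimality of the $\ell_1$ and trace norms for criteria based on noiseless recovery. \citet{CM} bound the asymptotic error of convex penalties under Gaussian designs, and \citet{TYR} treat right rotationally invariant designs. Our comparisons hold for each fixed design and signal, in the manner of the comparison between ridge and principal component regression by \citet{DFKU}.

Two ideas in our proof have clear precedents. Splitting the design into strong and weak directions is the basic device in the study of benign overfitting \citep{BLLT}. Our noise and signal costs are relatives of the noise barrier and the large signal bias of \citet{Bel}.

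\subsection{Contributions}

Our results are the following. All implied constants are universal.
\begin{itemize}
\item For every design and signal, $\Rks\lesssim\max\{\Rcvx,\Rrrr\}$ (Theorem~\ref{thm:main}). Thus, if any convex spectral regularizer comes within a factor $\kappa\ge1$ of reduced rank ridge regression, the $k$-support norm comes within $O(\kappa)$. Neither term in the maximum can be omitted (Proposition~\ref{prop:both}).
\item The elastic net violates this inequality by a factor of order $T$ in the worst case, which is the same as for independent task learning (Theorem~\ref{thm:sep}).
\item For every design and signal, $\Rtr\lesssim(1+\rank(X)/T)\,\Rcvx$, and this is sharp (Theorems~\ref{thm:trace} and~\ref{thm:sep}). With at least as many tasks as features, no convex spectral regularizer improves on the trace norm by more than a constant, however correlated the features are.
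\end{itemize}

\subsection{Notation}

We write $\Vert\cdot\Vert$ for the Euclidean norm of a vector and the operator norm of a matrix. Singular values $\sigma_i(\cdot)$ are nonincreasing and padded with zeros. Projections are orthogonal, and $P^\perp=I-P$. The rows of $Y$ and $Z$ are $y_i,\zeta_i\in\R^T$, and $e_1,\dots,e_T$ is the standard basis of $\R^T$. The letter $C$ denotes a universal constant which may change from line to line. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.

\subsection{Organization}

Section~\ref{sec:prelim} collects basic facts about problem \eqref{eq:prob}. Section~\ref{sec:rrr} determines the risk of the nonconvex method. Section~\ref{sec:main} proves the upper bounds and Section~\ref{sec:sep} the separations. Sections~\ref{sec:ext} and~\ref{sec:concl} contain extensions and closing remarks. Two lemmas are proved in the appendix.

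\section{Preliminaries}\label{sec:prelim}

We first simplify the design. By orthogonal invariance we may take $X$ diagonal. Its zero rows affect neither the fit nor the loss. If a column of $X$ vanishes, we may set the corresponding row of $W$ to zero. This does not increase the rank. Nor does it increase a convex spectral regularizer, since the new matrix is the average of $W$ and a reflection of $W$. Each regularizer therefore restricts to one of the same kind with the same fit, and from now on
\[
d=n=\rank X,\qquad X=K^{1/2},\qquad K=\diag(\ell_1,\dots,\ell_n)\succ0 .
\]
We call $\ell_i$ the \emph{weight} of row $i$. The ridge smoother is $H_\theta=\theta K(I+\theta K)^{-1}$, with $H_\infty=I$.

We use two standard Gaussian estimates. By the isoperimetric inequality \citep{Led}, if $\phi\ge0$ is $1$-Lipschitz for the Frobenius norm, then
\begin{equation}\label{eq:iso}
\mathbb P(\phi(Z)=0)\ge\tfrac12\quad\Longrightarrow\quad\E\,\phi(Z)^2\le\tfrac12 .
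\end{equation}
By the Hanson--Wright inequality \citep{RV} and a union bound over a net of the unit sphere of $\R^T$, for fixed symmetric $A$ and fixed $A'$ we have
\begin{equation}\label{eq:hw}
\E\Vert Z\tp AZ-(\tr A)I\Vert^2\lesssim T\fro A^2+T^2\Vert A\Vert^2,\qquad
\E\Vert A'Z\Vert^2\lesssim\fro{A'}^2+T\Vert A'\Vert^2 .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $f$ be a convex spectral regularizer.
\begin{enumerate}
\item[(i)] Replacing $M$ by $M'$ changes $\sqrt{R(f)}$ by at most $2\fro{M-M'}$.
\item[(ii)] If $\cL(f)\le s$ with probability at least $1/2$, then $R(f)\le2s+1$.
\item[(iii)] If $g$ is $\fro\cdot^2$ or $\trn\cdot$, then $R(f+\epsilon g)\to R(f)$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $F_f$ is the proximity operator of $\frac12f(X^{-1}\cdot)$, so it is $1$-Lipschitz, and $F_f(0)=0$. This gives (i), and (ii) follows from \eqref{eq:iso} with $\phi=(\sqrt{\cL(f)}-\sqrt s)_+$. By strong convexity, the objective in \eqref{eq:prob} at any $W$ exceeds its minimum by at least $\fro{XW-F_f}^2$. Hence $\fro{F_{f+\epsilon g}-F_f}^2\le\epsilon g(X^{-1}F_f)$, which gives (iii).
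\end{proof}

In particular $\Ren\le\Rfr$. Letting the regularization parameter grow shows that $\Rks$, $\Rtr$ and $\Rfr$ are at most $\fro M^2$.

Next we describe the solutions. Let $F=X\Wh$ be the fit, $G=Y-F$ the residual and $U=XG$, so that $2U\in\partial f(\Wh)$. Write $f=\varphi\circ\sigma$, $u=\sigma(U)$ and $z=\sigma(\Wh)$. By a theorem of \citet{Lew}, $2u\in\partial\varphi(z)$, and $U$ and $\Wh$ have a simultaneous \emph{ordered} singular value decomposition. Let $v_1,\dots,v_T$ be its right singular vectors.

We call $f$ \emph{regular} if $z_j>0$ always implies $u_j>0$. For instance $f+\epsilon\fro\cdot^2$ is regular, since for it $u_j\ge\epsilon z_j$. For regular $f$ put $\theta_j=z_j/u_j$, with $0/0=0$, and $\Sigma=\sum_j\theta_jv_jv_j\tp$. Then
\begin{equation}\label{eq:kkt}
\Wh=U\Sigma,\qquad U\tp Uv_j=u_j^2v_j,\qquad Fv_j=H_{\theta_j}Yv_j,\qquad Gv_j=(I+\theta_jK)^{-1}Yv_j .
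\end{equation}
Thus $f$ performs a ridge regression on each rotated task $Yv_j$. Convexity forces the two sequences $u_j$ and $z_j=\theta_ju_j$ to be nonincreasing together.

\section{The Risk of Reduced Rank Ridge Regression}\label{sec:rrr}

In this section we compute $\Rrrr$ up to a constant. Write $\mu=1/b$ with $b\in(0,\infty]$. Minimizing first over the matrices with a given row space shows that the fit is $H_bY\widehat P$, where $\widehat P$ maximizes $\tr(PY\tp H_bY)$ over projections of rank $r\le T$. The fit is almost surely unique. The following bound, proved in the appendix, applies to it and to every convex spectral regularizer.

\begin{lemma}\label{lem:equi}
Suppose that $\fro{F(Y)}\le\fro Y$ and that, for every orthogonal $O$, $F(YO)=F(Y)O$ almost everywhere. Then $\E\fro{F(Y)-M}^2\ge\frac18\sum_i\min\{\sigma_i^2(M),T\}$.
\end{lemma}

Define $N_b=\tr H_b^2$, $\beta_b=\fro{(I-H_b)M}^2$, $\tau_r=\sum_{i>r}\sigma_i^2(M)$ and
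\[
B(r,b)=\tau_r+\beta_b+r(N_b+T).
\]

\begin{proposition}\label{prop:rrr}
We have $\Rrrr\asymp\inf\{B(r,b):0\le r\le T,\ 0<b\le\infty\}$.
\end{proposition}

\begin{proof}
Fix $r$ and $b$, and let $H=H_b$, $S=(I-H)M$ and $x=\fro{M\widehat P^\perp}$. The loss is
\[
\cL=x^2+\fro{(HZ-S)\widehat P}^2\le x^2+2\beta_b+2r\Vert HZ\Vert^2 .
\]
Let $P$ project onto $r$ leading right singular vectors of $M$. The optimality of $\widehat P$ gives
\[
\fro{H^{1/2}M\widehat P^\perp}^2\le\tau_r+2\ip{M(\widehat P-P)}{HZ}+2r\Vert Z\tp HZ-(\tr H)I\Vert .
\]
The left side is at least $x^2/2-\beta_b$. The inner product is at most $\sqrt{2r}\,(x+\sqrt{\tau_r})\Vert HZ\Vert$. Solving for $x$ and using \eqref{eq:hw}, we get $\E\,\cL\lesssim B(r,b)$.

Conversely, let $R=\E\,\cL$, and let $q$ be the smaller of $r$ and $\#\{i:\sigma_i^2(M)>T\}$. Since $\tau_r\le R$, Lemma~\ref{lem:equi} gives $\tau_q+qT\le9R$. There is a projection $P\preceq\widehat P$ of rank $q$ with $\fro{M(\widehat P-P)}^2\le\tau_q$: take one whose range contains the rows of $M_q\widehat P$, where $M_q$ is a best rank $q$ approximation of $M$. Let $\Pi$ project onto the column space of $S$. Then
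\begin{align*}
\cL+\tau_q&\ge\fro{SP^\perp}^2+\fro{(HZ-S)P}^2\\
&\ge\tfrac12\beta_b+qN_b-q\Vert Z\tp H^2Z-N_bI\Vert-2q\Vert\Pi HZ\Vert^2 .
\end{align*}
Since $\rank\Pi\le T$, \eqref{eq:hw} bounds the expectation of the two subtracted terms together by $q(N_b/2+CT)$. Hence $B(q,b)\lesssim R$.
\end{proof}

\section{Optimality of the Spectral $k$-Support Norm}\label{sec:main}

We now state our two upper bounds.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all $n$, $d$, $T\ge2$, $X$ and $W^*$,
\[
\Rks\le C\max\{\Rcvx,\Rrrr\}.
\]
\end{theorem}

\begin{theorem}\label{thm:trace}
For all $n$, $d$, $T\ge2$, $X$ and $W^*$,
\[
\Rtr\ \lesssim\ \Rcvx+\sum_i\min\{\sigma_i^2(M),\rank X+T\}\ \lesssim\ \Big(1+\frac{\rank X}T\Big)\Rcvx .
\]
\end{theorem}

The two theorems share one proof. From the solution of an arbitrary convex spectral problem we extract a threshold $\gamma$ which is high enough to remove most of the noise and low enough to spare most of the signal. We then show that the $k$-support norm can exploit any such threshold. The main difficulty comes from the rows of small weight. Their noise may account for almost all of each $u_j^2$, so the regularization parameter has to be located to much better than a constant factor.

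\subsection{Penalizing the Parameter $k$}

For $\lambda>0$ and $b\in(0,\infty]$ let
\[
\omega_{\lambda,b}(W)=\inf_{0\prec\Sigma\preceq bI}\big\{\tr(\Sigma^{-1}W\tp W)+\lambda^2\tr\Sigma\big\}.
\]
This applies the reverse Huber function \citep{Owen} to the singular values: a singular value $z$ costs $2\lambda z$ if $z\le\lambda b$, and $z^2/b+\lambda^2b$ otherwise. In particular $\omega_{\lambda,\infty}=2\lambda\trn\cdot$. The regularizer is regular, and its solution satisfies
\begin{equation}\label{eq:berhu}
\theta_j=\min\{z_j/\lambda,b\},\qquad u_j\ge\lambda\ \text{ if }\theta_j>0,\qquad u_j\le\lambda\ \text{ if }\theta_j<b .
\end{equation}
It acts as a $k$-support norm in which $k$ depends on the data. We first show that a fixed $k$ does as well.

\begin{lemma}\label{lem:fixk}
For all $\lambda$ and $b$ we have $\Rks\le2R(\omega_{\lambda,b})+2$.
\end{lemma}

\begin{proof}
For $s>0$ let $g(W,s)=\inf\{\tr(\Sigma^{-1}W\tp W):0\prec\Sigma\preceq bI,\ \tr\Sigma\le s\}$, and let $g(\cdot,0)$ be the convex indicator of $\{0\}$. The function $g$ is closed and jointly convex. For a closed interval $\mathcal I\subseteq[0,\infty)$, consider \eqref{eq:prob} with the regularizer $\min_{s\in\mathcal I}\{g(W,s)+\lambda^2s\}$. Let $F_{\mathcal I}$ be the fit and $\Phi_{\mathcal I}(Y)$ the optimal value. For $\mathcal I=[0,\infty)$ we omit the subscript. In this case the regularizer is $\omega_{\lambda,b}$, and $\hat s=\sum_j\theta_j$ is an optimal value of $s$.

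Put $\Psi_{\mathcal I}=\Phi_{\mathcal I}-\Phi$. Strong convexity gives $\Psi_{\mathcal I}\ge\fro{F_{\mathcal I}-F}^2$. Each $\Phi_{\mathcal I}$ is a Moreau envelope, with gradient $2(Y-F_{\mathcal I})$. Therefore $\fro{\nabla\Psi_{\mathcal I}}\le2\sqrt{\Psi_{\mathcal I}}$, so $\sqrt{\Psi_{\mathcal I}}$ is $1$-Lipschitz.

Let $s_0$ be a median of $\hat s$. Each of $\Psi_{[0,s_0]}$ and $\Psi_{[s_0,\infty)}$ vanishes with probability at least $1/2$, so by \eqref{eq:iso} each has mean at most $1/2$. By convexity in $s$, $\Psi_{\{s_0\}}$ is the larger of the two. Hence $\E\fro{F_{\{s_0\}}-F}^2\le1$.

Finally, $g(W,s_0)$ equals $b^{-1}\Vert W\Vert_{(s_0/b)}^2$ if $s_0\ge b$, and $s_0^{-1}\Vert W\Vert_{(1)}^2$ if $0<s_0<b$. If $s_0=0$ the fit is zero. In every case the risk of $F_{\{s_0\}}$ is at least $\Rks$.
\end{proof}

\subsection{The Rows of Small Weight}

Fix $b\in(0,\infty]$ and put $D=N_b+T$. The \emph{head} consists of the rows with $\ell_i>1/b$, and the \emph{tail} of the others. We denote the corresponding blocks of a matrix by the subscripts $\hd$ and $\tl$, and let diagonal matrices act on either block by restriction. If $M_\tl=0$, then \eqref{eq:kkt} gives $U_\tl\tp U_\tl=\Gamma(\Sigma)$, where
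\[
\Gamma(\Sigma)=\sum_{\ell_i\le1/b}\ell_i(I+\ell_i\Sigma)^{-1}\zeta_i\zeta_i\tp(I+\ell_i\Sigma)^{-1}.
\]
The next lemma, proved in the appendix, says that the tail adds almost the same number to every $u_j^2$.

\begin{lemma}\label{lem:tail}
Let $b<\infty$ and $\eta=C_1D/b$, where $C_1\ge1$ is a large universal constant. There is a deterministic $c\ge0$ such that, with probability at least $0.9$, the following hold for all $\Sigma\succeq0$:
\begin{enumerate}
\item[(i)] $\Gamma(\Sigma)\preceq(c+\eta)I$;
\item[(ii)] $x\tp\Gamma(\Sigma)x\ge c\Vert x\Vert^2$ for all $x$ in the span of the eigenvectors of $\Sigma$ with eigenvalue at most $b$.
\end{enumerate}
\end{lemma}

If $b=\infty$ the tail is empty. We then set $c=\eta=0$ and read $\eta b$ and $1/b$ as zero.

Let $\cE$ be the event that the conclusions of Lemma~\ref{lem:tail} hold and that $\Vert Z\tp H_b^2Z-N_bI\Vert\le C(\sqrt{TN_b}+T)$. By \eqref{eq:hw} we may choose $C$ so that $\mathbb P(\cE)\ge0.8$. We have $I\preceq2H_b$ on the head and $bK\preceq2H_b$ on the tail. So on $\cE$, for a universal constant $C_0\ge1$,
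\begin{equation}\label{eq:event}
\Vert Z_\hd\Vert^2\lesssim D,\qquad\Vert KZ_\tl\Vert^2\lesssim D/b^2,\qquad Z\tp H_b^2Z\succeq\tfrac14DI\ \text{ if }N_b\ge C_0T .
\end{equation}

\subsection{The Cost of a Threshold}

In this subsection we assume that $M_\tl=0$ and $\rank M\le r$, where $r\ge1$. We identify $M$ with $M_\hd$ and let $P$ project onto its row space.

\begin{definition}
The \emph{signal cost} and the \emph{noise cost} of a threshold $\gamma\ge0$ are
\begin{align*}
\cS(\gamma)&=\min_{A,Q}\Big\{\fro{XA-M}^2+\gamma^2\fro{X^{-1}Q}^2+\frac{\gamma^2}D\fro{Q^\perp A}^2\Big\},\\
\cN(\gamma)&=\min_{\Vert\Xi\Vert\le\gamma}\fro{Z_\hd-X^{-1}\Xi}^2 .
\end{align*}
Here $A$ and $\Xi$ are head blocks, $A=AP$, and $Q$ is a projection on the head coordinates' span.
\end{definition}

The function $\cS$ is deterministic, continuous and nondecreasing, with $\cS(0)=0$. The function $\cN$ is random and nonincreasing. Our first result is that every convex spectral regularizer pays both costs at some threshold.

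\begin{proposition}\label{prop:nec}
Suppose that $b=\infty$ or $N_b\ge C_0T$. On the event $\cE$, for every regular convex spectral regularizer $f$ there is $\gamma\ge\sqrt{2\eta}$ such that
\[
\cS(\gamma)+\cN(\gamma)\lesssim\cL(f)+rD .
\]
\end{proposition}

\begin{proof}
Put $E=F-M$, $\cL=\fro E^2$ and $\rho=r+\lceil\cL/D\rceil$. It suffices to bound both costs by $C\rho D$. Taking $A=X^{-1}M$ and letting $Q$ project onto its column space, we see that
\begin{equation}\label{eq:free}
\cS(\sqrt{2\eta})\le2r\eta b\lesssim\rho D .
\end{equation}
For a set $\mathcal J$ of indices, let $V_{\mathcal J}$ be the matrix with columns $v_j$, $j\in\mathcal J$, and let $P_{\mathcal J}=V_{\mathcal J}V_{\mathcal J}\tp$. Let $\cA=\{j:\theta_j\le b\}$ and $\cB=\{j:\theta_j>b\}$.

\emph{Step 1: the set $\cB$ is small.} It is empty if $b=\infty$. Otherwise, for $j\in\cB$, \eqref{eq:kkt} gives
\[
H_bZv_j=H_bH_{\theta_j}^{-1}Ev_j+\theta_j^{-1}H_bK^{-1}Mv_j ,
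\]
and $\Vert H_bH_{\theta_j}^{-1}\Vert\le1$. So $H_bZV_\cB$ is within Frobenius distance $\sqrt\cL$ of a matrix of rank at most $r$. By \eqref{eq:event}, $(|\cB|-r)D/4\le\cL$, and hence $|\cB|\le4\rho$.

\emph{Step 2: choice of the threshold.} We have $\sigma_{\rho+1}(E_\hd)\le\sqrt D$. Since $G_\hd=Z_\hd-E_\hd$ and $F_\hd=M+E_\hd$, Weyl's inequalities give
\[
\sigma_{3\rho+1}(G_\hd\tp F_\hd)\le\sigma_{\rho+1}(G_\hd)\,\sigma_{2\rho+1}(F_\hd)\lesssim D .
\]
On the other hand, $G_\hd\tp F_\hd=U_\hd\tp U_\hd\Sigma=(U\tp U-\Gamma(\Sigma))\Sigma$. By Lemma~\ref{lem:tail} we have $u_j^2\ge c$ for $j\in\cA$, and
\[
\big\Vert V_\cA\tp G_\hd\tp F_\hd V_\cA-\diag\big(\theta_j(u_j^2-c)\big)_{j\in\cA}\big\Vert\le\eta b\lesssim D .
\]
It follows that all but at most $7\rho$ indices satisfy both $j\in\cA$ and $\theta_j(u_j^2-c)\le CD$. If no index does, then $T\le7\rho$, so $\cN(\sqrt{2\eta})\le\fro{Z_\hd}^2\lesssim\rho D$ and \eqref{eq:free} finishes the proof. Otherwise let $J$ be the first such index and put $\gamma^2=u_J^2-c$. Then
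\begin{equation}\label{eq:J}
J\le7\rho+1,\qquad\theta_J\le b,\qquad\theta_J\gamma^2\lesssim D .
\end{equation}

\emph{Step 3: the noise cost.} Let $\mathcal J=\{j\in\cA:j\ge J\}$, which omits at most $11\rho$ indices, and let $\Xi=U_\hd P_{\mathcal J}$. Lemma~\ref{lem:tail}(ii) and the monotonicity of $u$ give $\Vert\Xi\Vert\le\gamma$. Moreover
\[
Z_\hd-X^{-1}\Xi=Z_\hd P_{\mathcal J}^\perp+E_\hd P_{\mathcal J},
\]
so $\cN(\gamma)\lesssim\rho D$. If $\gamma^2\le2\eta$, we increase $\gamma$ to $\sqrt{2\eta}$ and conclude by \eqref{eq:free}. Assume from now on that $\gamma^2>2\eta$.

\emph{Step 4: the signal cost.} Let $V=V_{\{j<J\}}$, let $Q$ project onto the column space of $U_\hd V$, and let $A=\Wh_\hd P$. Then $\fro{XA-M}^2=\fro{E_\hd P}^2\le\cL$. By Lemma~\ref{lem:tail}(i),
\[
V\tp U_\hd\tp U_\hd V\succeq(u_J^2-c-\eta)I\succeq\tfrac12\gamma^2I .
\]
Since $X^{-1}U_\hd=G_\hd$, this yields $\gamma^2\fro{X^{-1}Q}^2\le2\fro{G_\hd V}^2\lesssim\rho D$.

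It remains to bound $Q^\perp A$. For $j<J$ we have $Q^\perp\Wh_\hd v_j=\theta_jQ^\perp U_\hd v_j=0$. For the other indices we use
\[
\Wh_\hd\tp\Wh_\hd=\sum_jz_j^2v_jv_j\tp-\Sigma\,\Gamma(\Sigma)\,\Sigma .
\]
If $j\in\mathcal J$ and $z_j>0$, the monotonicity of both $z$ and $u$ gives
\[
z_j^2-c\theta_j^2=z_j^2(1-c/u_j^2)\le z_J^2(1-c/u_J^2)=\theta_J^2\gamma^2 .
\]
So $\Vert\Wh_\hd P_{\mathcal J}\Vert\le\theta_J\gamma$, by Lemma~\ref{lem:tail}(ii). Now let $j\in\cB$ with $j>J$. The function $\theta\mapsto\theta^2v_j\tp\Gamma(\theta I)v_j$ is nondecreasing. It equals $\Vert\Wh_\tl v_j\Vert^2$ at $\theta_j$, and it is at least $c\theta_J^2$ at $\theta_J<\theta_j$. Hence $\Vert\Wh_\hd v_j\Vert^2\le z_J^2-c\theta_J^2=\theta_J^2\gamma^2$. Altogether
\[
\fro{Q^\perp A}\le\big(\sqrt r+\sqrt{|\cB|}\big)\theta_J\gamma ,
\]
and \eqref{eq:J} gives $\gamma^2\fro{Q^\perp A}^2/D\lesssim\rho D$.
\end{proof}

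Conversely, the regularizer $\omega_{\lambda,b}$ attains the cost of any threshold above $\sqrt\eta$.

\begin{proposition}\label{prop:suf}
Let $\gamma>0$ with $\gamma^2\ge\eta$, and let $\lambda^2=c+\eta+2\gamma^2$. On the event $\cE$,
\[
\cL(\omega_{\lambda,b})\lesssim\cS(\gamma)+\cN(\gamma)+\beta_b+rD .
\]
\end{proposition}

\begin{proof}
Denote the right side by $R$. Let $(A,Q)$ and $\Xi_0$ attain the two costs, and put $\Xi=Q^\perp\Xi_0P^\perp$. Then
\[
\fro{X^{-1}(\Xi_0-\Xi)}\le\fro{X^{-1}\Xi_0P}+\gamma\fro{X^{-1}Q}\le\fro{Z_\hd P}+\sqrt{\cN(\gamma)}+\sqrt{\cS(\gamma)}\lesssim\sqrt R .
\]
Writing $\Delta=\Wh_\hd-A$, we therefore have
\begin{equation}\label{eq:res}
G_\hd=Z'+X^{-1}\Xi-X\Delta,\qquad\fro{Z'}^2\lesssim R .
\end{equation}
Let $e=\fro{X\Delta}$, $x=\fro{Q^\perp U_\hd\Sigma^{1/2}}$ and $y=\fro{\Sigma^{1/2}P^\perp}$. Since $AP^\perp=0$,
\begin{equation}\label{eq:xi}
\ip\Xi\Delta=\ip\Xi{\Delta P^\perp}=\ip\Xi{Q^\perp U_\hd\Sigma P^\perp}\le\gamma xy .
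\end{equation}
We shall pair \eqref{eq:res} first with $X\Delta$ and then with $X\Delta P^\perp$.

For the first pairing let $\Delta'=Q\Delta-Q^\perp A$ and $U'=U_\hd(I-\Sigma/b)$. Then $\Delta=Q^\perp\Wh_\hd+\Delta'$ and $U_\hd=U'+(A+\Delta)/b$, so
\[
\ip{G_\hd}{X\Delta}=\ip{U_\hd}\Delta=x^2+\ip{U'}{\Delta'}+b^{-1}\ip{A+\Delta}{\Delta'}.
\]
By \eqref{eq:berhu} and Lemma~\ref{lem:tail}(ii), $(U')\tp U'\preceq(\lambda^2-c)(I-\Sigma/b)^2\preceq3\gamma^2I$. Consequently
\[
|\ip{U'}{\Delta'}|\lesssim\gamma\trn{\Delta'}\le\gamma\fro{QX^{-1}}\,e+\gamma\sqrt r\,\fro{Q^\perp A}\le\sqrt R\,e+R .
\]
For the last term, note that
\[
\ip{A+\Delta}{\Delta'}\ge\ip A\Delta-2\ip\Delta{Q^\perp A}-\fro{Q^\perp A}^2 .
\]
On the head we have $(bK)^{-1}\preceq I$ and $(bK)^{-1}\preceq2(I-H_b)$. Together with $\gamma^2\ge D/b$, these give
\[
b^{-1}|\ip A\Delta|\le\fro{(bK)^{-1}XA}\,e\lesssim\sqrt R\,e,\qquad b^{-1}\fro\Delta^2\le e^2,\qquad b^{-1}\fro{Q^\perp A}^2\le R .
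\]
Thus $\ip{G_\hd}{X\Delta}\ge x^2-C(\sqrt R\,e+R)$. By \eqref{eq:res} and \eqref{eq:xi},
\begin{equation}\label{eq:one}
e^2+x^2\le\gamma xy+C(\sqrt R\,e+R).
\end{equation}

For the second pairing we use $U\tp U\Sigma\succeq\lambda^2\Sigma$, which follows from \eqref{eq:berhu}. We also have $\Vert\Gamma(\Sigma)-cI\Vert\le\eta$ and $\trn{\Sigma P^\perp}\le y^2+rb$. Hence
\[
\ip{G_\hd}{X\Delta P^\perp}=\tr\big((U\tp U-\Gamma(\Sigma))\Sigma P^\perp\big)\ge(\lambda^2-c-\eta)y^2-r\eta b\ge2\gamma^2y^2-CR .
\]
By \eqref{eq:res} and \eqref{eq:xi},
\begin{equation}\label{eq:two}
2\gamma^2y^2\le\gamma xy+C(\sqrt R\,e+R).
\end{equation}
Add \eqref{eq:one} and \eqref{eq:two} and use $2\gamma xy\le x^2+\gamma^2y^2$. This gives $e^2+\gamma^2y^2\lesssim R$. So the loss on the head is at most $2e^2+2\cS(\gamma)\lesssim R$. If $b<\infty$, the loss on the tail is
\[
\sum_j\Vert H_{\theta_j}Z_\tl v_j\Vert^2\le\Vert KZ_\tl\Vert^2\tr\Sigma^2\lesssim\frac Db\tr\Sigma\le\frac Db(rb+y^2)\le rD+\gamma^2y^2\lesssim R .\qedhere
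\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:trace}}

We return to an arbitrary signal $M$. Fix a convex spectral regularizer $f$ and a pair $(r,b)$, and let $R=R(f)+B(r,b)$. We claim that
\begin{equation}\label{eq:claim}
\Rks\lesssim R,\qquad\text{and also }\ \Rtr\lesssim R\ \text{ if }b=\infty .
\end{equation}
If $r=0$ then $\fro M^2\le R$ and the claim is clear. So let $r\ge1$, which implies $R\ge1$.

We begin with three reductions. If $N_b<C_0T$, increase $b$ until $N_b=C_0T$ or $b=\infty$. This multiplies $B(r,b)$ by at most $C_0+1$. Next, let $M'$ be a best rank $r$ approximation of $M$ with its tail rows set to zero. On the tail $I-H_b\succeq I/2$, so
\[
\fro{M-M'}\le\sqrt{\tau_r}+2\sqrt{\beta_b}\lesssim\sqrt R .
\]
Passing from $M$ to $M'$ does not increase $\beta_b$. By Lemma~\ref{lem:stab}(i) it suffices to prove \eqref{eq:claim} for the signal $M'$, for which $R(f)\lesssim R$. Finally, by Lemma~\ref{lem:stab}(iii) we may assume that $f$ is regular.

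By Markov's inequality, the event $\cE'=\cE\cap\{\cL(f)\le4R(f)\}$ has probability at least $1/2$. On this event, Proposition~\ref{prop:nec} provides a random $\gamma\ge\sqrt{2\eta}$ at which both costs are at most $C_2R$, with $C_2$ universal. Let
\[
\gamma_*=\sup\{\gamma:\cS(\gamma)\le C_2R\}.
\]
This number is deterministic, positive and at least $\sqrt{2\eta}$. If it is finite, then $\cS(\gamma_*)\le C_2R$, and by monotonicity $\cN(\gamma_*)\le C_2R$ on $\cE'$. If it is infinite, we replace it by a finite number above $\sqrt{2\eta}$ so large that $\cN(\gamma_*)=0$ on $\cE$.

Proposition~\ref{prop:suf} now gives a deterministic $\lambda$ with $\cL(\omega_{\lambda,b})\lesssim R$ on $\cE'$. By Lemma~\ref{lem:stab}(ii), $R(\omega_{\lambda,b})\lesssim R$. The claim \eqref{eq:claim} follows from Lemma~\ref{lem:fixk} and from $\omega_{\lambda,\infty}=2\lambda\trn\cdot$.

Taking the infimum over $f$, $r$ and $b$ and using Proposition~\ref{prop:rrr}, we obtain Theorem~\ref{thm:main}. For Theorem~\ref{thm:trace} take $b=\infty$. By Lemma~\ref{lem:equi},
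\[
\min_rB(r,\infty)=\sum_i\min\{\sigma_i^2(M),n+T\}\le8\Big(1+\frac nT\Big)\Rcvx ,
\]
which completes the proof. \qed

\section{Separations between the Regularizers}\label{sec:sep}

In this section we show that the other classical regularizers do not satisfy Theorem~\ref{thm:main}, and that our bounds are sharp. Each lower bound on the loss holds on a single event for all values of the parameters, so tuning on the data does not help.

\subsection{The Trace Norm and the Elastic Net}

\begin{theorem}\label{thm:sep}
\begin{enumerate}
\item[(i)] For all $T\ge2$ and $n\ge CT$ there is a problem with $\rank X=n$ for which $\Rks,\Rfr,\Rrrr\lesssim T$ and $\Rtr\gtrsim n$.
\item[(ii)] For all large $T$ there is a problem for which $\Rks,\Rrrr\lesssim T$ and $\Ren\gtrsim T^2$.
\item[(iii)] For every problem, $\Ren\le\Rfr\lesssim T\,\Rrrr$.
\end{enumerate}
\end{theorem}

The mechanism is as follows. The trace norm barely shrinks a task with a very large weight vector, so that task overfits. The elastic net prevents this with a quadratic term. That term also acts on the small singular values, where it blurs the threshold between signal and noise. The $k$-support norm is quadratic only in the large singular values.

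\begin{proof}
The Frobenius regularizer with $\mu=1/b$ has risk $\beta_b+TN_b$. This is at most $T\,B(r,b)$ if $r\ge1$, while $\Rfr\le\fro M^2\le B(0,b)$. So (iii) follows from Proposition~\ref{prop:rrr}.

\emph{The construction.} For (i) and (ii) we use the following rows, where $L\ge1$.
\begin{center}
\begin{tabular}{llll}
\hline
rows & weight & signal & noise\\
\hline
row $0$ & $t^4$ & $t^3e_1\tp$ & $\zeta_0\tp$\\
row $1$ & $L$ & $m\,e_2\tp$ & $\zeta_1\tp$\\
$p$ rows & $L$ & $0$ & $Z_L$\\
$q$ rows & $1$ & $0$ & $Z_*$\\
\hline
\end{tabular}
\end{center}
We let $t\to\infty$ with everything else fixed. The elastic net, which includes the trace norm, is regular and satisfies
\begin{equation}\label{eq:en}
\theta_j=\frac{z_j}{\lambda+\mu z_j},\qquad(1-\mu\theta_j)u_j\le\lambda,\ \text{ with equality if }\theta_j>0 .
\end{equation}
Suppose that its loss is at most $m^2/16$ and that
\begin{equation}\label{eq:typ}
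\fro Z^2\le100nT,\qquad\Vert\zeta_1\Vert\le m,\qquad\Vert Z_*e_1\Vert^2\ge q/2 .
\end{equation}
All limits below are uniform over such $Z$, $\lambda$ and $\mu$.

Row $0$ of $\Wh$ is $te_1\tp+o(1)$ and the other rows are bounded. So $z_1\to\infty$ and, up to signs, $v_1\to e_1$ and the first left singular vector tends to the coordinate vector of row $0$. For $j\ge2$ the vector $Uv_j$ is orthogonal to this singular vector. Therefore
\begin{equation}\label{eq:uj}
u_j^2=(1+o(1))\sum_{i\ne0}\frac{\ell_i\ip{y_i}{v_j}^2}{(1+\theta_j\ell_i)^2},\qquad j\ge2 .
\end{equation}
Put $h_j=L\theta_j/(1+L\theta_j)$. Row $1$ of the fit is $\sum_jh_j\ip{y_1}{v_j}v_j\tp$. It lies within $m/4$ of $me_2\tp$, so its component orthogonal to $v_1$ has norm at least $3m/4-o(1)$. Since $\Vert y_1\Vert\le2m$, some $j_1\ge2$ has $h_{j_1}\ge1/3$, that is, $\theta_{j_1}\ge1/(2L)$.

By \eqref{eq:en} and \eqref{eq:uj}, $\lambda\le u_{j_1}$ stays bounded. Hence $1/\theta_1=\mu+\lambda/z_1=\mu+o(1)$. The last $q$ rows then show that, for large $t$,
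\begin{equation}\label{eq:over}
\cL\ge\frac{\Vert Z_*v_1\Vert^2}{(1+1/\theta_1)^2}\ge\frac q{3(1+\mu)^2}.
\end{equation}

\emph{Part (i).} Take $p=0$, $q=n-2$, $L=q$ and $m=\sqrt q$. For $n\ge CT$, \eqref{eq:typ} holds with probability at least $1/2$. When $\mu=0$, \eqref{eq:over} contradicts $\cL\le m^2/16$. So $\Rtr\ge q/32$. For $b=q^{-1/2}$ we have $N_b\le3$ and $\beta_b\le1+o(1)$. Hence $\Rfr\lesssim T$ and $\Rrrr\lesssim B(2,b)\lesssim T$. Taking $k=T$ gives $\Rks\lesssim T$.

\emph{Part (ii), lower bound.} Take $p=m=T$, $L=T^4$ and $q=L^2$. For large $T$, with probability at least $1/2$, we have \eqref{eq:typ} together with
\[
\Vert Z_*\tp Z_*-qI\Vert\lesssim L\sqrt T,\qquad\Vert Z_L\Vert^2\lesssim T,\qquad\fro{Z_L}^2-\Vert Z_L\Vert^2\ge T^2/2 .
\]
Suppose that $\cL\le T^2/50$ on this event. Since $\cL\ge\sum_{j\ge2}h_j^2\Vert Z_Lv_j\Vert^2$, some $j_0\ge2$ has $h_{j_0}\le1/5$, that is, $\theta_{j_0}\le1/(4L)$. For large $t$, \eqref{eq:uj} gives
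\[
u_{j_1}^2\le L^2+CLT^2,\qquad u_{j_0}^2\ge L^2-CL\sqrt T ,
\]
so $u_{j_1}/u_{j_0}\le1+CT^2/L$. By \eqref{eq:en},
\[
(1-\mu\theta_{j_0})u_{j_0}\le\lambda=(1-\mu\theta_{j_1})u_{j_1}.
\]
It follows that $\mu(\theta_{j_1}-\theta_{j_0})\lesssim T^2/L$, and hence $\mu\lesssim T^2$. Now \eqref{eq:over} gives $\cL\gtrsim T^4$, a contradiction for large $T$. Thus $\Ren\ge T^2/100$.

\emph{Part (ii), upper bounds.} Take $r=2$ and $b=\sqrt T/L$. The tail consists of the last $q$ rows, $N_b\le2T+2$ and $\beta_b\le T+o(1)$. So $\Rrrr\lesssim T$.

Let $\gamma^2=CLT$ with $C$ large, so that $\gamma^2\ge\eta$. Choosing $A=X^{-1}M$ and letting $Q$ project onto rows $0$ and $1$ gives $\cS(\gamma)\lesssim T$. Let $\Xi$ be $XZ_\hd$ with row $0$ set to zero. On $\cE$ we have $\Vert\Xi\Vert\le\gamma$, so $\cN(\gamma)\le\Vert\zeta_0\Vert^2\lesssim T$. Proposition~\ref{prop:suf} and Lemmas~\ref{lem:stab}(ii) and~\ref{lem:fixk} give $\Rks\lesssim T$.
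\end{proof}

\subsection{Both Benchmarks Are Needed}

We now show that convexity can have a price, and that the additional parameter of the box-norm can matter. By Theorem~\ref{thm:main}, the box-norm can beat the $k$-support norm by a large factor only if it also beats reduced rank ridge regression by a comparable factor.

\begin{proposition}\label{prop:both}
For all large $T$ there is a problem with $\Rrrr\lesssim T$ and $\Rcvx\gtrsim T^2$, and there is a problem with $\Rbox\lesssim T^2$ and $\Rks\gtrsim T^3$.
\end{proposition}

\begin{proof}
For the first problem take one row of weight $1$ with signal $Te_1\tp$, and $T$ rows of weight $L$ with no signal and noise $Z_L$. Then $B(1,\infty)\lesssim T$. With probability at least $1/2$ we have $\fro{Z_L}\ge T/2$ and $\fro Z\le CT$.

Suppose that on this event the trace norm has loss at most $T^2/16$. The residual on the rows of weight $L$ has Frobenius norm at least $T/4$, so $\lambda\ge\Vert U\Vert\ge\sqrt{LT}/4$. Also $z_1\le\fro F\le2T$. Hence $\theta_j=z_j/\lambda\to0$ uniformly as $L\to\infty$. The fit of the signal row then tends to zero, contradicting the bound on the loss. So $\Rtr\gtrsim T^2$ for large $L$, and Theorem~\ref{thm:trace} gives $\Rcvx\gtrsim T^2$.

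For the second problem take
\begin{itemize}
\item $T$ rows of weight $t^8$, on which $W^*=\diag(t^3,t^2,\dots,t^2,t)$;
\item a row of weight $1$ with signal $T^{3/2}e_1\tp$, and a row of weight $T$ with signal $T^{3/2}e_T\tp$;
\item $T^2$ rows of weight $1$ with no signal and noise $Z_*$.
\end{itemize}
Let $t\to\infty$. If the loss stays bounded, so does $\Wh-W^*$. In that case $z_1\sim t^3$, $z_j\sim t^2$ for $1<j<T$ and $z_T\sim t$, and up to signs $v_1\to e_1$ and $v_T\to e_T$.

For the squared box-norm, \eqref{eq:kkt} holds with $\theta$ the minimizer in the variational formula. This has the form $\theta_j=\min\{b,\max\{a,\alpha z_j\}\}$, where $\alpha$ makes the trace constraint tight \citep[Section~4]{MPS}. Take $a=T^{-1/2}$, $b=T^{1/2}$ and $k=1$. Since $\theta_j\ge a$, the residual on the first $T$ rows tends to zero, and the loss is at most $1+\fro Z^2$ times a factor independent of $t$. So for each $Z$ we eventually have $\theta=(b,a,\dots,a)$, and $\Sigma\to\diag(b,a,\dots,a)$. By dominated convergence, the limiting risk is at most
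\[
T^2+\frac{T^3}{(1+b)^2}+\frac{T^3}{(1+aT)^2}+(T^2+2)+T\big(1+(T^2+1)a^2\big)\lesssim T^2 .
\]

For $\mu\Vert\cdot\Vert_{(k)}^2$ the corresponding formula is $\theta_j=\mu^{-1}\min\{1,\alpha z_j\}$ when all $z_j>0$. It implies $\theta_j\ge\min\{\theta_1,\theta_Tz_j/z_T\}$. With probability at least $1/2$, we have $\fro Z^2\le100nT$, the two single rows of $Y$ have norm at most $2T^{3/2}$, and $\fro{Z_*}^2-\Vert Z_*\Vert^2\ge T^3/2$.

Suppose that on this event the loss is at most $T^3/32$. As in the proof of Theorem~\ref{thm:sep}, fitting the two single rows forces $\theta_1\ge1/2$ and $\theta_T\ge1/(2T)$ for large $t$. Hence $\theta_j\ge1/2$ for all $j<T$. The loss is then at least $\frac19\sum_{j<T}\Vert Z_*v_j\Vert^2\ge T^3/18$, a contradiction.
\end{proof}

\section{Extensions}\label{sec:ext}

We note two settings to which the results carry over directly.

\subsection{Centered Norms}

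\citet{MPS} also apply spectral regularizers to the matrix of centered tasks, with a quadratic penalty on the mean task. Rotate the tasks so that the first coordinate is the direction of the vector of ones. The problem then splits into a ridge regression for the mean and an instance of \eqref{eq:prob} with $T-1$ tasks. If the mean is treated in the same way by all methods, it adds the same term to all risks. So for $T\ge3$, Theorem~\ref{thm:main} and the comparison of $\Rtr$ with $\Rcvx$ in Theorem~\ref{thm:trace} hold for the centered regularizers.

\subsection{Kernels}

After the reduction in Section~\ref{sec:prelim}, the design enters only through $XX\tp$, and no bound depends on $d$. The results therefore apply when the tasks lie in a common reproducing kernel Hilbert space, with $XX\tp$ replaced by the kernel matrix. This matrix often has rank much larger than $T$, which is the regime in which the $k$-support norm can improve on the trace norm by more than a constant.

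\section{Conclusion}\label{sec:concl}

For a shared design, the geometric tightness of the spectral $k$-support norm has a statistical counterpart. Relative to reduced rank ridge regression, the norm loses no more than a constant times what every convex spectral regularizer must lose. The elastic net can lose a factor $T$, and the trace norm a factor $\rank(X)/T$.

This agrees qualitatively with the two multitask experiments of \citet{MPS}. On the Lenk data, with many more tasks than features, the trace, $k$-support and box-norms were within one percent of each other. On Animals with Attributes, with many more features than tasks, the trace norm was worst, the elastic net did not improve on the Frobenius norm, and the $k$-support norm did. Our constants are not optimized, and the second experiment used the logistic loss, so we do not claim a quantitative explanation.

Our results concern in-sample prediction with Gaussian noise and optimally chosen parameters. We leave open the best constant in Theorem~\ref{thm:main}. We also do not know whether it has an analogue for matrix completion, where the tasks have different designs and the decomposition \eqref{eq:kkt} into ridge regressions is not available.

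\appendix
\section{Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:equi}]
We apply the Cram\'er--Rao argument along the orbit of $M$. Write $M=\sum_{i=1}^T\sigma_ia_iw_i\tp$, where the $w_i$ are an orthonormal basis, the $a_i$ with $\sigma_i>0$ are orthonormal, and $a_i=0$ otherwise. Let $\bar F=\E F(Y)$ and $\delta_i=a_i\tp(\bar F-M)w_i$.

For $i<j$ with $s^2=\sigma_i^2+\sigma_j^2>0$, put $A=w_iw_j\tp-w_jw_i\tp$ and $\nu_{ij}=\E\ip{F-\bar F}{MA/s}^2$. The matrices $MA/s$ belonging to different pairs are orthonormal. So the risk is at least $\sum_{i<j}\nu_{ij}+\sum_i\delta_i^2$.

By equivariance, the mean of $F$ under the signal $Me^{tA}$ is $\bar Fe^{tA}$. Differentiating the Gaussian density at $t=0$ gives $\bar FA=\E[(F-\bar F)\ip Z{MA}]$. Pair this with $MA/s^2$ and use the Cauchy--Schwarz inequality to get
\[
1+\frac{\sigma_i\delta_i+\sigma_j\delta_j}{s^2}\le\sqrt{\nu_{ij}} .
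\]
Hence $1\le2\nu_{ij}+2(\delta_i^2+\delta_j^2)/s^2$, and so
\[
\min\{1,s^2/T\}\le2\nu_{ij}+2(\delta_i^2+\delta_j^2)/T .
\]
Sum over the pairs. The right side is at most twice the risk. The left side is at least
\[
\frac{T-1}2\sum_i\min\{1,\sigma_i^2/T\}\ge\frac14\sum_i\min\{\sigma_i^2,T\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $\mu=1/b$ and $\kappa=\sum_{\ell_i\le\mu}\ell_i$. For $0<s\le\mu$ define
\[
q(s)=\sum_{\ell_i\le s}\ell_i^2,\qquad\Delta(s)=\sum_{\ell_i\le s}\ell_i(\zeta_i\zeta_i\tp-I),\qquad\xi=\int_0^\mu\frac{\Vert\Delta(s)\Vert\,ds}{\sqrt{s\,(q(s)+Ts^2)}} .
\]
We have $q(\mu)\le4\mu^2N_b$, and \eqref{eq:hw} gives $\E\Vert\Delta(s)\Vert^2\lesssim T(q(s)+Ts^2)$. By Minkowski's inequality, $\E\,\xi^2\lesssim T\mu$. Thus
\[
\chi=\Vert\Delta(\mu)\Vert+T\mu+\xi^2
\]
has mean $O(\mu D)$, and $\chi\le\chi_0=C\mu D$ with probability at least $0.9$. We work on this event, which does not depend on $\Sigma$.

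Fix $\Sigma\succeq0$ and a unit vector $x$. Let
\[
x(s)=(I+s\Sigma)^{-1}x,\qquad g(s)=1-\Vert x(s)\Vert^2,\qquad\delta=\sum_{\ell_i\le\mu}\ell_i\,g(\ell_i).
\]
In an eigenbasis of $\Sigma$ one sees that $g$ is concave, that $0=g(0)\le g\le1$, and that $s^2\Vert x'(s)\Vert^2\le g(s)$. By concavity $g(\ell)\ge(\ell/s)g(s)$ for $\ell\le s$, so $g(s)q(s)\le s\delta$. Therefore
\begin{equation}\label{eq:speed}
\Vert x'(s)\Vert^2\le\frac{\delta+T\mu}{s\,(q(s)+Ts^2)},\qquad0<s\le\mu .
\end{equation}
Summation by parts gives
\[
x\tp\Gamma(\Sigma)x=\sum_{\ell_i\le\mu}\ell_i\ip{\zeta_i}{x(\ell_i)}^2=\kappa-\delta+x(\mu)\tp\Delta(\mu)x(\mu)-2\int_0^\mu x(s)\tp\Delta(s)x'(s)\,ds .
\]
By \eqref{eq:speed},
\[
\big|x\tp\Gamma(\Sigma)x-\kappa+\delta\big|\le\Vert\Delta(\mu)\Vert+2\xi\sqrt{\delta+T\mu}\le\delta+\chi_0 .
\]
So $\kappa-2\delta-\chi_0\le x\tp\Gamma(\Sigma)x\le\kappa+\chi_0$. If $x$ is as in (ii), then $g(\ell)\le2b\ell$, and hence $\delta\le2b\,q(\mu)\le8\mu N_b$. The lemma follows with $c=\max\{0,\kappa-16\mu N_b-\chi_0\}$, once $C_1$ is so large that $\eta\ge16\mu N_b+2\chi_0$.
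\end{proof}

\end{document}
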